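\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{infthm}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ex}{\mathbf{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}

\title{Single-copy simulation of separable measurements\\ in quantum state testing and estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

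\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how much a tester gains by storing all copies of an unknown $n$-qubit state and measuring them interactively, if it cannot entangle them. We prove that the gain in sample complexity is at most polynomial. Every testing problem solved by a fully separable measurement on $t$ copies, for example by an LOCC protocol with any number of rounds, is solved by an adaptive single-copy algorithm with $O(n^3t^5)$ copies. If each copy may also exchange $q$ qubits with the others or with an unrestricted quantum computer, then $O(2^{8q}n^3t^8)$ copies suffice. Both bounds extend to estimating any quantity with values in a metric space, with the error multiplied by four. We do not bound the running time.

The proof uses the partial transpose to cover the state space by few convex sets on which the acceptance probability is almost constant. Single-copy measurements then extract the relevant information about which set contains the input. Some polynomial dependence on $n$ is necessary: we give a family of stabilizer states that a two-copy separable measurement distinguishes from the maximally mixed state with constant advantage, while single-copy algorithms need $\Omega(\sqrt n)$ copies.
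\end{abstract}
\newpage
\tableofcontents

\section{Introduction}

Joint measurements on several copies of a quantum state can reveal its properties exponentially faster than measurements on one copy at a time \cite{ACQ,CCHL}. The benchmark in these separations is the \emph{single-copy} algorithm, which measures a copy, records the outcome, and uses its classical record to choose a measurement for the next copy. In their work on stabilizer testing, Hinsche and Helsen \cite{HH} name two reasons why an experiment may be limited in this way. It may be unable to store copies, or it may be unable to operate on them jointly.

These are different limitations. An experiment with only the second one can measure part of the first copy, use the result to measure the second, and then return to what is left of the first. The following model allows this, and also quantifies the available joint operations.

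\begin{definition}[Network protocol]\label{def:network}
In a \emph{$(t,q)$-network protocol}, each of $t$ laboratories receives one copy of an unknown $n$-qubit state $\rho$. An additional party, the \emph{hub}, receives none. The parties start unentangled and have unlimited quantum memory, local computation and classical communication. On every branch of the protocol, the number of qubits that any one laboratory sends plus the number it receives is at most $q$. The output is classical.
\end{definition}

For $q=0$ these are the protocols using local operations and classical communication (LOCC). For $q=2k$ they include all algorithms with $k$ qubits of quantum memory, and for $q=n$ they include all measurements on $t$ copies.

The lower bound of \cite{HH} applies to LOCC protocols because it uses only positivity under partial transposition (PPT). Other single-copy lower bounds, such as those proved by following a martingale along the sequence of outcomes, use that a measured copy is gone. To our knowledge it has remained open whether revisiting copies can give an exponential advantage for some property of states.

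\subsection{Results}

We show that it cannot. A \emph{testing problem} consists of two arbitrary disjoint sets of $n$-qubit states, pure or mixed. The task is to decide, with probability at least $2/3$, which of them contains $\rho$.

\begin{infthm}[No quantum communication]\label{inf:sep}
A testing problem that is solved by an LOCC protocol on $t$ copies, or by any fully separable measurement on $t$ copies, is solved by a single-copy algorithm with $O(n^3t^5)$ copies.
\end{infthm}

Hence single-copy, LOCC and separable measurements test exactly the same properties with $\mathrm{poly}(n)$ copies. The bound does not depend on the number of rounds, the length of the messages, or the size of the two sets. It also survives a limited amount of quantum communication.

\begin{infthm}[Bounded quantum communication]\label{inf:net}
A testing problem that is solved by a $(t,q)$-network protocol is solved by a single-copy algorithm with $O(2^{8q}n^3t^8)$ copies.
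\end{infthm}

The exponent contains only the communication \emph{per copy}, although the hub may collect $qt$ qubits and process them jointly. As a consequence, any single-copy lower bound of $2^{cn}$, however it was proved, gives a lower bound of $2^{\Omega(n)}$ for network protocols with $q\le cn/9$. In this sense an exponential advantage requires moving $\Omega(n)$ qubits into or out of some laboratory, and no amount of storage can substitute for that.

Both statements follow from Theorem~\ref{thm:main}, which estimates the probabilities of many prescribed events at once. They also hold for estimating any quantity with values in a metric space, at the price of a factor of four in the error (Corollary~\ref{cor:estimation}). All our bounds concern the number of copies, and the algorithms need not be time-efficient.

The exponential dependence on $q$ is needed. For $n=q$, swap tests solve purity testing with $O(1)$ copies, whereas single-copy algorithms require $\Omega(2^{q/2})$ \cite{CCHL}. We show that the dependence on $n$ cannot be dropped either.

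\begin{infthm}[Lower bound]
For even $n$, there is a family of $n$-qubit stabilizer states that separable measurements distinguish from the maximally mixed state with $O(1)$ copies, while single-copy algorithms need $\Omega(\sqrt n)$ copies.
\end{infthm}

Finally, Hinsche and Helsen observed that pointwise bounds on likelihood ratios, the standard tool for purity testing, break down for stabilizer states. We show that this method becomes complete for all testing problems, up to polynomial losses, once a correction term is allowed (Corollary~\ref{cor:certificate}).

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Tester on $t$ copies} & \textbf{Single-copy simulation} & \textbf{Needed for some $t=O(1)$ tester}\\ \hline
Separable & $O(n^3t^5)$ (\emph{this work}) & $\Omega(\sqrt n)$ (\emph{this work})\\ \hline
$q$ qubits per copy & $O(2^{8q}n^3t^8)$ (\emph{this work}) & $\Omega(2^{q/2})$ at $n=q$ \cite{CCHL}\\ \hline
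\end{tabular}
\caption{The number of copies with which a single-copy algorithm can replace a given tester.}
\end{table}

\subsection{Technical overview}

A round-by-round simulation is not available. A first measurement may produce a long random label, and a fresh copy will almost never produce that label again. So the state to which the protocol later returns cannot be recreated. Instead, we learn a classical description of a state $\tau$ whose acceptance probability $f(\tau)$ is close to $f(\rho)$. The state $\tau$ may be far from $\rho$.

\paragraph{The algorithm:}
Suppose that $\rho$ is drawn from a known prior, an assumption we later remove by a minimax argument. For a separable measurement, the algorithm repeats three steps.
\begin{enumerate}
\item Compute the posterior mean $\tau$ of $\rho$.
\item Apply the measurement to one copy of $\rho$ and $t-1$ self-prepared copies of $\tau$.
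\item Update the posterior using the full outcome.
\end{enumerate}
The outcome probabilities of a separable measurement factor over the copies. This implies that if $f(\rho)$ and $f(\tau)$ differ by a constant, then replacing a single $\tau$ by $\rho$ changes the outcome distribution by $\Omega(1/t)$ in relative entropy. With quantum communication the factors become $2^q\times2^q$ matrices. A little depolarizing noise makes them well conditioned, and a similar conclusion follows.

Thus the algorithm gains information as long as it is wrong. This is not yet enough, because $\rho$ has about $4^n$ parameters. Suppose, however, that the state space is covered by $N$ \emph{convex} sets on each of which $f$ is nearly constant. Convexity lets us count only information about which set contains $\rho$, and there is at most $\log N$ of that.

\paragraph{The covering bound:}
The main step is to find such a cover with $\log N=\mathrm{poly}(n,t,2^q)$. Write the accepting operator as an operator $G$ on $A\otimes B$, where $B$ is one copy and $A$ contains the others. Inserting a state $\sigma$ in $B$ leaves an operator $G(\sigma)$ on $A$. We prove that if $G$ and its partial transpose are both bounded, then there are few essentially different operators $G(\sigma)$.

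To see the extreme eigenvalues of $G(\sigma)$, we consider the matrix $(I+\eta G(\sigma))^k$. It has a natural unbiased estimator on $k$ copies of $\sigma$, whose variance is governed by the map $Y\mapsto\tr_B[G(Y\otimes\sigma)G]$. The bound on $G$ makes this map trace non-increasing, and the bound on the partial transpose makes it subunital. It therefore contracts every Schatten norm, and the estimator has small relative variance for some $k$ polylogarithmic in $\dim A$. A random entry of the estimator then splits any well-separated family of states into two large distinguishable parts. Each split accounts for a constant amount of the entropy of $k$ copies, which limits the size of the family.

\paragraph{Lower bound:}
A quadratic polynomial over $\F_4$ sums to zero on every affine line. For the associated phase states, a separable measurement checks this identity by reading two points of a line from each of two copies. The single-copy lower bound follows from a moment estimate and a truncation of the likelihood ratio.

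\subsection{Related work}

\paragraph{Restricted testers:}
Lower bounds for single-copy and bounded-memory algorithms are known for many individual problems \cite{BCL,ACQ,CCHL,CGY}. For stabilizer testing, the gap left in \cite{HH} has been closed, including the dependence on memory and accuracy \cite{AS,BEGMS}. Harrow \cite{Harrow} used the PPT condition to obtain bounds against all LOCC protocols for purity and product testing, and Akresh and Beckey \cite{AB} made these tight. Such results are sharper than what our reduction gives for the same problems. Our theorem applies to every problem, and uses the partial transpose to construct an algorithm.

\paragraph{LOCC and PPT measurements:}
For a fixed number of systems, one-way LOCC, general LOCC and separable measurements are different classes \cite{BDF,CLMOW}. For one-way LOCC, de Finetti theorems and covering arguments with logarithmic dependence on the dimension appear in \cite{BCY,BH}. Hasegawa et al.\ \cite{HKLNW} replace quantum messages by short classical ones for one-way and certain two-way LOCC referees. Two recent preprints prove de Finetti theorems for LOCC with unrestricted rounds \cite{dFa,dFb}, and the first also treats PPT measurements. These are the closest precedents for our covering bound, which we prove directly without using them. They approximate states by mixtures of product states, whereas here the input is already a product and the measurement has to be replaced.

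\paragraph{Origins of the techniques:}
The matrix-power estimator was suggested by the long chains that Kothari and Manohar \cite{KM} use for locally correctable codes. The identity over $\F_4$ is the standard three-query correction of a Reed--Muller code. The entropy count is Nayak's \cite{Nayak}, in the tree form used in \cite{ACHKN}. Lemma~\ref{lem:hellinger} is Jayram's Hellinger inequality \cite{Jayram}, applied to a separable measurement. Charging error to information gain follows Russo and Van Roy \cite{RV}, and doing so for a coarse version of the parameter follows Dong and Van Roy \cite{DV}.

\subsection{Open Problems}
\begin{enumerate}
\item \textbf{Optimal exponents:} Can the bound in Informal Theorem~\ref{inf:sep} be lowered to $t^2\,\mathrm{poly}(n)$? What is the best constant in place of $8$ in the factor $2^{8q}$?
\item \textbf{Running time:} For which classes of measurements can the posterior mean be replaced by an efficiently computable hypothesis?
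\item \textbf{Search problems:} Our algorithm does not sample from the full output distribution of the protocol. Which tasks with many unrelated correct answers admit a simulation?
\end{enumerate}

\section{Preliminaries}

We write $d=2^n$ and $[t]=\{1,\dots,t\}$. Logarithms are natural and implied constants are universal. The Schatten $p$-norm is $\|\cdot\|_p$, and $\|\cdot\|$ is the operator norm.

\subsection{Distances and entropies}

For probability vectors $P,Q$ let $\TV(P,Q)=\frac12\|P-Q\|_1$. We use the standard inequalities
\begin{equation}\label{eq:distances}
\TV(P,Q)^2\le\|\sqrt P-\sqrt Q\|_2^2\le\KL(P\|Q),\qquad \|P-Q\|_1^2\le2\KL(P\|Q).
\end{equation}
We denote the von Neumann entropy by $\mathrm S$. The next fact combines Holevo's bound with Fano's inequality, since $\log2$ exceeds the binary entropy of $1/9$ by more than $1/3$.

\begin{fact}\label{fact:holevo}
If $\omega_0,\omega_1$ are states and a projector $\Pi$ satisfies $\tr(\Pi\omega_0)\le\frac19$ and $\tr(\Pi\omega_1)\ge\frac89$, then
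$\mathrm S\big(\frac{\omega_0+\omega_1}2\big)\ge\frac12\mathrm S(\omega_0)+\frac12\mathrm S(\omega_1)+\frac13$.
\end{fact}

The following fact holds for $p=\infty$ by the Russo--Dye theorem, for $p=1$ by duality, and for the remaining $p$ by interpolation.

\begin{fact}\label{fact:contraction}
A completely positive, trace non-increasing map $\mathcal N$ with $\mathcal N(I)\preceq I$ satisfies $\|\mathcal N(Y)\|_p\le\|Y\|_p$ for all $Y$ and all $1\le p\le\infty$.
\end{fact}

\subsection{Single-copy algorithms and separable measurements}

A single-copy algorithm applies a POVM with finitely many outcomes to each copy in turn. Each POVM may depend on classical randomness and on all earlier outcomes. An operator on several parties is \emph{separable} if it is a sum of tensor products of positive semidefinite operators, with one factor per party. Let $\Phi$ be the maximally entangled state on $\mathbb C^r\otimes\mathbb C^r$, where $r=2^q$.

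\begin{definition}[Assisted separable measurement]
An \emph{$r$-assisted separable measurement} on $t$ copies is a finite POVM of the form
\[
\{E_x\otimes A_x^1\otimes\dots\otimes A_x^t\}_x .
\]
Here $E_x\succeq0$ acts on the hub $(\mathbb C^r)^{\otimes t}$, and $A_x^j\succeq0$ acts on laboratory $j$, which consists of a copy $\mathbb C^d$ and an ancilla $\mathbb C^r$. Ancilla $j$ and the $j$-th register of the hub are prepared in the state $\Phi$. We write $P_\rho$ for the outcome distribution when all copies are in the state $\rho$. An \emph{event} is a set of outcomes. For $r=1$ we speak of a \emph{separable measurement}.
\end{definition}

This covers Definition~\ref{def:network}. Route every transmitted qubit through the hub by teleportation. The result is an LOCC protocol in which each laboratory shares $q$ Bell pairs with the hub. Every effect of an LOCC measurement is separable, even with unboundedly many rounds, because the separable operators form a closed cone \cite{CLMOW}. Given finitely many events, we group the outputs by which events they belong to, and write the effect of each group as a finite sum of products. This is an $r$-assisted separable measurement with the same event probabilities.

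We call a measurement \emph{symmetrized} if it first permutes the roles of the laboratories and their hub registers uniformly at random, and includes the permutation in its outcome. This preserves the form above and the probabilities of all events on $\rho^{\otimes t}$.

\subsection{Partial transposes}

For an operator $G$ on $A\otimes B$, let $G^\Gamma$ be its partial transpose on $B$. For a state $\sigma$ on $B$, put
\[
G(\sigma):=\tr_B[G(I\otimes\sigma)].
\]

\begin{lemma}\label{lem:pt}
Let $M$ be the effect on $(\mathbb C^d)^{\otimes t}$ of an event of an $r$-assisted separable measurement. Then $\|M\|\le1$, and the partial transpose of $M$ on any one copy has norm at most $r$.
\end{lemma}
\begin{proof}
Let $\widetilde M$ be the sum of the POVM elements in the event, so that $M=\tr_{\mathrm{aux}}[\widetilde M(I\otimes\Phi^{\otimes t})]$, where the trace is over the ancillas and the hub. Transposing every $A_x^1$ gives another POVM, so it turns $\widetilde M$ into an operator $\widetilde M'$ with $0\preceq \widetilde M'\preceq I$. The partial transpose of $M$ on the first copy is $\tr_{\mathrm{aux}}[\widetilde M'(I\otimes\Phi^\Gamma\otimes\Phi^{\otimes(t-1)})]$. Its norm is at most $\|\Phi^\Gamma\|_1=r$. The other copies are treated identically.
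\end{proof}

\section{A covering bound from the partial transpose}

The goal of this section is the following theorem.

\begin{theorem}[Convex covers]\label{thm:cover}
Let $A,B$ have dimensions $d_A\ge1$ and $d_B\ge2$. Let $G$ be Hermitian on $A\otimes B$ with $\|G\|\le1$ and $\|G^\Gamma\|\le1$, and let $0<\delta\le1$. The states on $B$ can be covered by $N$ convex sets, where
\[
\log N=O\big(\log^2(2d_A)\,\log(d_B)/\delta^2\big),
\]
such that $\|G(\sigma)-G(\sigma')\|\le\delta$ whenever $\sigma$ and $\sigma'$ lie in a common set.
\end{theorem}

Section~\ref{ssec:estimator} constructs the estimator, and is where the bound on $G^\Gamma$ enters. Section~\ref{ssec:split} uses it to split a separated family of states. Section~\ref{ssec:count} bounds the size of such families and builds the cover.

\subsection{Estimating a matrix power}\label{ssec:estimator}

A \emph{standard Gaussian} Hermitian matrix has independent $N(0,1)$ coordinates in a Hilbert--Schmidt orthonormal basis of the Hermitian matrices.

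\begin{lemma}[Small relative variance]\label{lem:estimator}
Let $G$ be as in Theorem~\ref{thm:cover}. Let $k\ge1$ and $\eta>0$ satisfy $k\eta^2\le\frac14$, and put $V_\sigma=(I+\eta G(\sigma))^k$. For each Hermitian $g$ on $A$ there is an observable $O_g$ on $B^{\otimes k}$ such that, for every state $\sigma$,
\begin{enumerate}
\item the mean of $O_g$ in $\sigma^{\otimes k}$ is $\tr(gV_\sigma)$;
\item its variance $s_\sigma(g)^2$ satisfies $\Ex_g s_\sigma(g)^2\le8k\eta^2\|V_\sigma\|_2^2$ for standard Gaussian $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G_j$ denote $G$ acting on $A$ and the $j$-th copy of $B$. Define
\[
X=(I+\eta G_k)\cdots(I+\eta G_1),\qquad \widehat X=\tfrac12(X+X^\dagger),\qquad O_g=\tr_A[(g\otimes I)\widehat X].
\]
Fix $\sigma$, and write $H=G(\sigma)$ and $W=I+\eta H$. Since $\eta\le\frac12$, we have $W\succeq I/2$. Contracting the copies of $B$ with $\sigma$ one at a time turns both $X$ and $X^\dagger$ into $W^k=V_\sigma$. This proves the first claim.

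For an orthonormal Hermitian basis $\{e\}$ we have $\widehat X=\sum_e e\otimes O_e$, so $\Ex_gO_g^2=\sum_eO_e^2=\tr_A\widehat X^2$. Also $\widehat X^2\preceq\frac12(X^\dagger X+XX^\dagger)$. Consider the map
\[
\mathcal L(Y)=\tr_B[(I+\eta G)(Y\otimes\sigma)(I+\eta G)].
\]
Tracing out the copies one at a time shows that $X(I\otimes\sigma^{\otimes k})X^\dagger$ and $X^\dagger(I\otimes\sigma^{\otimes k})X$ both have trace $\tr\mathcal L^k(I)$. Therefore
\begin{equation}\label{eq:second-moment}
\Ex_g\tr(O_g^2\sigma^{\otimes k})\le\tr\mathcal L^k(I).
\end{equation}

Put $G_0=G-H\otimes I$. Because $G_0(\sigma)=0$, we have $\mathcal L(Y)=WYW+\eta^2\mathcal N(Y)$ with
\[
\mathcal N(Y)=\tr_B[G_0(Y\otimes\sigma)G_0]=\tr_B[G(Y\otimes\sigma)G]-HYH.
\]
The map $\mathcal N$ is completely positive, and it is trace non-increasing since $G^2\preceq I$. To evaluate it on the identity, expand $G=\sum_ia_i\otimes b_i$ and use $\tr(b_i\sigma b_j)=\tr(b_i^Tb_j^T\sigma^T)$. This gives
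\[
\mathcal N(I)\preceq\tr_B[G(I\otimes\sigma)G]=\tr_B[(G^\Gamma)^2(I\otimes\sigma^T)]\preceq I.
\]
By Fact~\ref{fact:contraction}, $\mathcal N$ contracts all Schatten norms.

Expand $\mathcal L^k$ into $2^k$ words. Take a word with $j\ge1$ conjugations by $W$ and $k-j$ applications of $\mathcal N$, and apply it to $I$, which has operator norm one. H\"older's inequality gives $\|WYW\|_{p'}\le\|W\|_{2j}^2\|Y\|_p$ whenever $1/p'=1/p+1/j\le1$. By induction, from the $i$-th conjugation until the next one, the Schatten $(j/i)$-norm is at most $\|W\|_{2j}^{2i}$. The final trace is thus at most $\|W\|_{2j}^{2j}=\tr W^{2j}$. For $j=0$ the trace is at most $\tr I$, so the same bound holds. Summing over words,
\[
\tr\mathcal L^k(I)\le\sum_{j=0}^k\binom kj\eta^{2(k-j)}\tr W^{2j}=\tr(W^2+\eta^2I)^k\le(1+4\eta^2)^k\|V_\sigma\|_2^2 .
\]
Insert this in \eqref{eq:second-moment} and subtract $\Ex_g\tr(gV_\sigma)^2=\|V_\sigma\|_2^2$. The second claim follows from $e^{4k\eta^2}-1\le8k\eta^2$.
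\end{proof}

\subsection{Splitting a separated family}\label{ssec:split}

Fix $G$ as in Theorem~\ref{thm:cover} and $0<\delta\le1$. Call a finite set $\cS$ of states on $B$ a \emph{$\delta$-cluster} if
\[
\delta\le\|G(\sigma)-G(\sigma')\|\le4\delta\qquad\text{for all distinct }\sigma,\sigma'\in\cS .
\]
Set $L=\log(2d_A)$ and $k=\lceil2^{41}L^2/\delta^2\rceil$.

\begin{lemma}[Splitting]\label{lem:split}
For every $\delta$-cluster $\cS$ with $|\cS|\ge2$, there are a projector $\Pi$ on $B^{\otimes k}$ and disjoint subsets $\cS_0,\cS_1\subset\cS$, each of size at least $2^{-12}|\cS|$, such that $\tr(\Pi\sigma^{\otimes k})\le\frac19$ on $\cS_0$ and $\tr(\Pi\sigma^{\otimes k})\ge\frac89$ on $\cS_1$.
\end{lemma}
\begin{proof}
Let $\sigma,\sigma'$ be independent and uniform in $\cS$, with mean $\bar\sigma$. With $Z=\mathrm{diag}(1,-1)$, define
\[
G'=\tfrac12\,Z\otimes\big(G-G(\bar\sigma)\otimes I\big)\quad\text{on }(\mathbb C^2\otimes A)\otimes B,\qquad H_\sigma=G'(\sigma).
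\]
Both $G'$ and its partial transpose have norm at most one. The largest eigenvalue of $H_\sigma$ is $\|H_\sigma\|$. Moreover,
\begin{equation}\label{eq:H}
\Ex H_\sigma=0,\qquad\|H_\sigma\|\le2\delta,\qquad\Ex\|H_\sigma\|\ge\tfrac12\Ex\|H_\sigma-H_{\sigma'}\|\ge\delta/8,
\end{equation}
where the last step uses $\Pr(\sigma\ne\sigma')\ge\frac12$. We apply Lemma~\ref{lem:estimator} to $G'$ with $\eta=16L/(\delta k)$, for which $k\eta^2\le2^{-33}$.

We first show that many pairs of the matrices $V_\sigma=(I+\eta H_\sigma)^k$ are far apart. Put $v_\sigma=V_\sigma/\|V_\sigma\|_2$. Then $v_\sigma^2$ is a state of entropy at most $L$. Using $\log(1+y)\le y$ in the first step and $\log(1+y)\ge y/2$ for $y\in[0,1]$ in the last,
\[
2k\eta\tr(v_\sigma^2H_\sigma)\ge2k\tr\big[v_\sigma^2\log(I+\eta H_\sigma)\big]=\log\tr V_\sigma^2-\mathrm S(v_\sigma^2)\ge k\eta\|H_\sigma\|-L .
\]
By \eqref{eq:H}, $\Ex\tr(v_\sigma^2H_\sigma)\ge\delta/16-\delta/32$, while $\Ex\tr(v_{\sigma'}^2H_\sigma)=0$ by independence. Since $\|v_\sigma^2-v_{\sigma'}^2\|_1\le2\|v_\sigma-v_{\sigma'}\|_2$, we obtain
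\[
\delta/32\le\Ex\tr\big[(v_\sigma^2-v_{\sigma'}^2)H_\sigma\big]\le4\delta\,\Ex\|v_\sigma-v_{\sigma'}\|_2 .
\]
These distances are at most $2$, so at least a $2^{-9}$ fraction of the ordered pairs have $\|v_\sigma-v_{\sigma'}\|_2\ge2^{-8}$. Fix such a pair and let $\nu=\max(\|V_\sigma\|_2,\|V_{\sigma'}\|_2)$. The triangle inequality gives $\|v_\sigma-v_{\sigma'}\|_2\le2\|V_\sigma-V_{\sigma'}\|_2/\nu$, hence $\|V_\sigma-V_{\sigma'}\|_2\ge2^{-9}\nu$.

Next, draw a standard Gaussian $g$. Associate with each state the interval $[a_\sigma,b_\sigma]$ with center $\tr(gV_\sigma)$ and radius $3s_\sigma(g)$. For our pair, the centers are at least $2^{-10}\nu$ apart with probability at least $0.6$, because $\Pr(|N(0,1)|\ge\frac12)>0.6$. Lemma~\ref{lem:estimator} gives $\Ex_g(s_\sigma+s_{\sigma'})^2\le32k\eta^2\nu^2\le2^{-28}\nu^2$. By Markov's inequality, $s_\sigma+s_{\sigma'}<2^{-12}\nu$ with probability at least $15/16$. So the two intervals are disjoint with probability more than $\frac12$. Averaging over pairs and using the symmetry between $\sigma$ and $\sigma'$, we can fix $g$ such that
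\[
\Pr_{\sigma,\sigma'}(b_\sigma<a_{\sigma'})\ge2^{-11}.
\]

Let $z$ be the smallest number with $\Pr(b_\sigma\le z)\ge2^{-12}$. Then $\Pr(b_\sigma<z)<2^{-12}$, and so $\Pr(z\le b_\sigma<a_{\sigma'})>2^{-12}$. Hence $\cS_0=\{\sigma:b_\sigma\le z\}$ and $\cS_1=\{\sigma:a_\sigma>z\}$ have the required sizes. By Chebyshev's inequality, the spectral projector $\Pi$ of $O_g$ onto $(z,\infty)$ separates them as claimed.
\end{proof}

\subsection{Counting by entropy}\label{ssec:count}

\begin{lemma}\label{lem:cluster}
Every nonempty $\delta$-cluster satisfies $\log|\cS|\le25k\log d_B$.
\end{lemma}
\begin{proof}
We show by induction on $|\cS|$ that some mixture $\omega$ of the states $\sigma^{\otimes k}$, $\sigma\in\cS$, has $\mathrm S(\omega)\ge\frac1{25}\log|\cS|$. This is clear for $|\cS|=1$. Otherwise Lemma~\ref{lem:split} provides two smaller nonempty $\delta$-clusters, and the induction hypothesis provides mixtures $\omega_0,\omega_1$ for them. By Fact~\ref{fact:holevo}, their average has entropy at least
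\[
\tfrac1{25}\big(\log|\cS|-12\log2\big)+\tfrac13\ge\tfrac1{25}\log|\cS| .
\]
The lemma follows because $\mathrm S(\omega)\le k\log d_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Give the states the pseudometric $\|G(\sigma)-G(\sigma')\|$. Its closed balls are convex. Let $N(\delta)$ be the least number of balls of radius $\delta$ that cover all states, so $N(2)=1$. Inside a ball of radius $2\delta$, any finite set with pairwise distances at least $\delta$ is a $\delta$-cluster. A largest such set exists by Lemma~\ref{lem:cluster}, and the balls of radius $\delta$ around its points cover the given ball. Thus, for $\delta\le1$,
\[
\log N(\delta)\le\log N(2\delta)+O(L^2\log(d_B)/\delta^2).
\]
Sum this over the radii $1,\frac12,\frac14,\dots$, stopping at the first that is at most half the desired diameter. The sum is geometric and gives the stated bound.
\end{proof}

\section{Single-copy simulation}

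We now prove the main result.

\begin{theorem}[Simulation]\label{thm:main}
Let $n,t,m\ge1$, $r=2^q$ and $0<\epsilon<1$. Fix an $r$-assisted separable measurement on $t$ copies of $n$ qubits and $m$ events, and let $f_1(\rho),\dots,f_m(\rho)$ be their probabilities under $P_\rho$. There is a single-copy algorithm that, for every state $\rho$, estimates all $f_i(\rho)$ simultaneously to within $\epsilon$ with probability at least $9/10$. The number of copies it uses is
\[
O\!\left(\frac{r^8\,t^6\,n\,(nt+\log m)^2}{\epsilon^6}\right)\ \text{ in general,}\qquad
O\!\left(\frac{t^3\,n\,(nt+\log m)^2}{\epsilon^4}\right)\ \text{ if }r=1 .
\]
\end{theorem}

Throughout, $f=(f_1,\dots,f_m)$ and $|\cdot|_\infty$ is the maximum norm on $\mathbb R^m$. Section~\ref{ssec:cover-f} applies the covering bound to $f$. Section~\ref{ssec:compare} shows that one copy carries evidence against any known state with the wrong value of $f$. Section~\ref{ssec:algorithm} combines these facts, and Section~\ref{ssec:tasks} derives the statements about testing and estimation.

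\subsection{Convex sets on which the statistics are nearly constant}\label{ssec:cover-f}

\begin{lemma}\label{lem:cover-f}
Suppose that the measurement is symmetrized, and let $0<\alpha\le1$. The $n$-qubit states can be covered by $N$ convex sets, with $\log N=O(r^2t^2n(nt+\log m)^2/\alpha^2)$, such that $|f(\rho)-f(\rho')|_\infty\le\alpha$ whenever $\rho,\rho'$ lie in a common set.
\end{lemma}
\begin{proof}
Let $M_i$ be the effect of the $i$-th event. It is invariant under permutations of the copies. Take $B$ to be one copy and $A=\mathbb C^m\otimes(\mathbb C^d)^{\otimes(t-1)}$. By Lemma~\ref{lem:pt}, Theorem~\ref{thm:cover} applies to $G=\frac1r\sum_i\ket i\!\bra i\otimes M_i$. We use it with $\delta=\alpha/(rt)$. For $\rho,\rho'$ in a common set, permutation invariance gives
\[
|f_i(\rho)-f_i(\rho')|\le\sum_{j=1}^t\Big|\tr\big[M_i\big(\rho^{\otimes(j-1)}\otimes(\rho-\rho')\otimes\rho'^{\otimes(t-j)}\big)\big]\Big|\le t\,r\,\|G(\rho)-G(\rho')\|\le\alpha.\qedhere
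\]
\end{proof}

\subsection{Comparing with a known state}\label{ssec:compare}

For a POVM $Q$ on one copy, let $Q(\rho)$ denote its outcome distribution.

\begin{definition}[Comparison constant]
A measurement has \emph{comparison constant} $\Lambda$ if for every state $\tau$ there is a POVM $Q_\tau$ on one copy such that
\begin{equation}\label{eq:compare}
\TV(P_\rho,P_\tau)^2\le\Lambda\,\KL\big(Q_\tau(\rho)\,\|\,Q_\tau(\tau)\big)\qquad\text{for all states }\rho .
\end{equation}
\end{definition}

It matters that $Q_\tau$ does not depend on $\rho$. For $r=1$ we use the argument of \cite{Jayram}.

\begin{lemma}[Separable measurements]\label{lem:hellinger}
If $t$ is a power of two, a symmetrized separable measurement on $t$ copies has comparison constant $4t$.
\end{lemma}
\begin{proof}
For $J\subseteq[t]$, let $P_J$ be the outcome distribution with $\rho$ in the laboratories in $J$ and $\tau$ in the others. Let $Q_\tau$ place its input in the first laboratory and $\tau$ in the others, so that $Q_\tau(\rho)=P_{\{1\}}$ and $Q_\tau(\tau)=P_\emptyset$. Consider the unit vectors $\phi_J=\sqrt{P_J}$. By symmetry, $D_s=\|\phi_J-\phi_\emptyset\|_2^2$ depends only on $s=|J|$.

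Each outcome probability is a product over the laboratories. For disjoint $J,J'$ of size $s$ we therefore have $P_JP_{J'}=P_{J\cup J'}P_\emptyset$ pointwise, and so $\|\phi_J-\phi_{J'}\|_2^2=D_{2s}$. Partition $[t]$ into $b=t/s\ge2$ sets $J_1,\dots,J_b$ of size $s$. Any vectors $y_1,\dots,y_b$ satisfy $\sum_{i<j}\|y_i-y_j\|_2^2\le b\sum_i\|y_i\|_2^2$. Taking $y_i=\phi_{J_i}-\phi_\emptyset$ gives $\binom b2D_{2s}\le b^2D_s$, that is, $D_{2s}\le2D_s/(1-1/b)$. Iterating,
\[
D_t\le tD_1\prod_{i\ge1}(1-2^{-i})^{-1}\le4tD_1 .
\]
Now \eqref{eq:compare} follows from \eqref{eq:distances}.
\end{proof}

For general $r$, define the \emph{$\gamma$-noisy version} of a measurement by letting each laboratory first replace its ancilla by $I/r$ with probability $\gamma$, without recording whether it did so. This channel can be absorbed into the operators $A_x^j$, so the noisy version is again an $r$-assisted separable measurement. Its event probabilities differ from the original ones by at most $t\gamma$.

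\begin{lemma}[Assisted measurements]\label{lem:assisted}
For $0<\gamma\le1$, the $\gamma$-noisy version of an $r$-assisted separable measurement on $t$ copies has comparison constant $2r^6t^2/\gamma^2$.
\end{lemma}
\begin{proof}
Let $A_x^j$ be the operators of the noisy version. Define
\[
\omega_x^j(\rho)=\tr_{\mathrm{lab}\,j}\big[(A_x^j\otimes I)(\rho\otimes\Phi)\big],
\]
a positive semidefinite operator on the $j$-th register of the hub. The noise acts on it as $\omega\mapsto(1-\gamma)\omega+\gamma\tr(\omega)I/r$. Hence
\begin{equation}\label{eq:conditioned}
P_\rho(x)=\tr\Big[E_x\bigotimes_j\omega_x^j(\rho)\Big],\qquad\omega_x^j(\tau)\succeq\frac\gamma r\tr\big(\omega_x^j(\tau)\big)\,I .
\end{equation}
Put $\Delta_x^j=\omega_x^j(\rho)-\omega_x^j(\tau)$. Let $F_x^j\succeq0$ be the operator on the $j$-th register obtained by contracting $E_x$ with $\omega_x^i(\tau)$ for all $i\ne j$. Then
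\begin{equation}\label{eq:F}
P_\tau(x)=\tr[F_x^j\,\omega_x^j(\tau)]\le\tr F_x^j\cdot\tr\omega_x^j(\tau).
\end{equation}

Suppose $P_\tau(x)>0$, and set $c_x^j=r\|\Delta_x^j\|/(\gamma\tr\omega_x^j(\tau))$. By \eqref{eq:conditioned} and positivity, $\omega_x^j(\rho)\succeq\max(1-c_x^j,0)\,\omega_x^j(\tau)$. Tensor products preserve the order of positive semidefinite operators, so $P_\rho(x)\ge(1-\sum_jc_x^j)P_\tau(x)$. Together with \eqref{eq:F}, this yields
\begin{equation}\label{eq:tv-upper}
\TV(P_\rho,P_\tau)=\sum_x\max\big(P_\tau(x)-P_\rho(x),0\big)\le\frac r\gamma\sum_{j,x}\tr(F_x^j)\,\|\Delta_x^j\| .
\end{equation}

We now describe $Q_\tau$. Choose $j\in[t]$ and a Pauli operator $U\in\{I,X,Y,Z\}^{\otimes q}$ uniformly. Place the input in laboratory $j$ and $\tau$ in the others. Withhold the hub's half of the $j$-th state $\Phi$, and give the hub $I/r$ in its place. Perform the measurement, and measure $U$ on the withheld register. Only one copy of the input is used, and the outcome $(j,U,x,\pm)$ has probability
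\[
\frac1{tr^2}\cdot\frac{\tr F_x^j}r\cdot\tr\Big[\frac{I\pm U}2\,\omega_x^j(\rho)\Big].
\]
The expansion $\Delta=\frac1r\sum_U\tr(U\Delta)U$ shows that $\sum_U|\tr(U\Delta)|\ge r\|\Delta\|$. Consequently
\[
\|Q_\tau(\rho)-Q_\tau(\tau)\|_1\ge\frac1{tr^2}\sum_{j,x}\tr(F_x^j)\,\|\Delta_x^j\| .
\]
By \eqref{eq:tv-upper}, $\TV(P_\rho,P_\tau)\le(r^3t/\gamma)\|Q_\tau(\rho)-Q_\tau(\tau)\|_1$. Squaring and applying \eqref{eq:distances} finishes the proof.
\end{proof}

\subsection{The algorithm}\label{ssec:algorithm}

\begin{proposition}\label{prop:learn}
Let $\alpha>0$. Suppose that the measurement has comparison constant $\Lambda$, and that the states are covered by $N$ convex sets on each of which $f$ varies by at most $\alpha$ in the maximum norm. For every integer $T\ge\max(1,\Lambda\log(N)/\alpha^2)$, some single-copy algorithm with $T$ copies outputs a description of a state $\tau$ such that
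\[
\Ex|f(\rho)-f(\tau)|_\infty\le3\alpha\qquad\text{for every input }\rho .
\]
\end{proposition}
\begin{proof}
First let $\rho$ be drawn from a known prior with finite support. At step $s\in[T]$, having seen the outcomes $Y_{<s}$, the algorithm computes $\tau_s=\Ex[\rho\mid Y_{<s}]$ and measures a fresh copy with $Q_{\tau_s}$ to obtain $Y_s$. (After a history of probability zero, $\tau_s$ is arbitrary.) It outputs $\tau_s$ for a uniformly random $s\in[T]$.

Let $\kappa\in[N]$ be the index of the first set that contains $\rho$, and define
\[
\rho_s=\Ex[\rho\mid\kappa,Y_{<s}].
\]
By convexity, $\rho_s$ lies in set number $\kappa$, so $|f(\rho)-f(\rho_s)|_\infty\le\alpha$. Outcome probabilities on one copy are linear in the state. Hence $Y_s$ has distribution $Q_{\tau_s}(\rho_s)$ given $(\kappa,Y_{<s})$, and distribution $Q_{\tau_s}(\tau_s)$ given only $Y_{<s}$. By \eqref{eq:compare}, the conditional mutual information satisfies
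\[
I(\kappa;Y_s\mid Y_{<s})=\Ex\KL\big(Q_{\tau_s}(\rho_s)\,\|\,Q_{\tau_s}(\tau_s)\big)\ge\frac1\Lambda\Ex|f(\rho_s)-f(\tau_s)|_\infty^2 .
\]
By the chain rule, the left-hand sides sum to at most $\log N$. For a uniform $s$ we get $\Ex|f(\rho_s)-f(\tau_s)|_\infty\le\sqrt{\Lambda\log(N)/T}\le\alpha$. The expected error under the prior is thus at most $2\alpha$.

It remains to remove the prior. For any algorithm with $T$ copies, the expected errors on two inputs $\rho,\rho'$ differ by at most $(T+t)\|\rho-\rho'\|_1$. Choose a finite set $\mathcal F$ of states that comes within $\alpha/(2(T+t))$ of every state in trace norm. Each algorithm has a vector of expected errors in $\mathbb R^{\mathcal F}$. These vectors form a convex set, since algorithms can be mixed. Suppose this set missed the open convex set of vectors with all entries below $5\alpha/2$. A separating hyperplane would have a nonnegative normal. After normalization this would be a prior on $\mathcal F$ under which every algorithm has expected error at least $5\alpha/2$, contradicting the first part. So some algorithm has expected error below $5\alpha/2$ on all of $\mathcal F$, and hence at most $3\alpha$ on every state.
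\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\alpha=\epsilon/60$. For general $r$, pass to the $\gamma$-noisy version with $\gamma=\epsilon/(2t)$ and symmetrize it. Its event probabilities $\tilde f$ are within $\epsilon/2$ of $f$. Adding noise commutes with symmetrization, so Lemma~\ref{lem:assisted} gives $\Lambda=8r^6t^4/\epsilon^2$. For $r=1$, instead add idle laboratories until $t$ is a power of two, which at most doubles $t$, and symmetrize. Then $\tilde f=f$, and Lemma~\ref{lem:hellinger} gives $\Lambda=O(t)$.

In both cases, apply Proposition~\ref{prop:learn} to $\tilde f$ with the cover from Lemma~\ref{lem:cover-f}, and output $\tilde f(\tau)$. By Markov's inequality, $|\tilde f(\rho)-\tilde f(\tau)|_\infty\le\epsilon/2$ with probability at least $9/10$. The number of copies is $O(\Lambda\,r^2t^2n(nt+\log m)^2/\epsilon^4)$, which gives both bounds.
\end{proof}

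\subsection{Testing and estimation}\label{ssec:tasks}

\begin{corollary}[Testing]\label{cor:testing}
If a testing problem on $n$ qubits is solved by a $(t,q)$-network protocol, then it is solved by a single-copy algorithm with $O(2^{8q}n^3t^8)$ copies. If it is solved by a separable measurement on $t$ copies, in particular if $q=0$, then $O(n^3t^5)$ copies suffice.
\end{corollary}
\begin{proof}
Estimate the acceptance probability to within $1/7$ and compare the estimate with $1/2$.
\end{proof}

\begin{corollary}[Estimation]\label{cor:estimation}
Let $\theta$ map a set $\cP$ of $n$-qubit states to a metric space. Suppose that a $(t,q)$-network protocol, or a separable measurement on $t$ copies, outputs a point within distance $\xi$ of $\theta(\rho)$ with probability at least $2/3$ for every $\rho\in\cP$. Then a single-copy algorithm outputs a point within distance $4\xi$ of $\theta(\rho)$ with probability at least $9/10$ for every $\rho\in\cP$, with the respective number of copies from Corollary~\ref{cor:testing}.
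\end{corollary}
\begin{proof}
Let $\rho_1,\dots,\rho_m\in\cP$ have images at pairwise distances greater than $2\xi$. The events that the output is within $\xi$ of $\theta(\rho_i)$ are disjoint. Their effects sum to at most the identity on $(\mathbb C^d)^{\otimes t}$, and each has trace at least $2/3$. Hence $m\le\frac32\,2^{nt}$, and we may take the family to be maximal.

Apply Theorem~\ref{thm:main} with $\epsilon=1/7$ to the $m$ events that the output is within $3\xi$ of $\theta(\rho_i)$. By maximality, some $\theta(\rho_i)$ is within $2\xi$ of $\theta(\rho)$, and its event has probability at least $2/3$. If $\theta(\rho_i)$ is more than $4\xi$ from $\theta(\rho)$, its event has probability at most $1/3$. So it suffices to output the point $\theta(\rho_i)$ with the largest estimate. Since $\log m=O(nt)$, the copy bounds are unchanged.
\end{proof}

\section{Lower bounds}

This section shows that the simulation must lose a power of $n$.

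\begin{theorem}[Separable versus single-copy measurements]\label{thm:lower}
For every even $n$ there is a set $\Psi$ of $n$-qubit stabilizer states with the following properties.
\begin{enumerate}
\item A separable measurement on two copies accepts every state in $\Psi$ with certainty, and accepts $I/2^n$ with probability $\frac12+2^{-n-1}$.
\item For all large $n$, a single-copy algorithm that solves the testing problem $\Psi$ versus $\{I/2^n\}$ uses more than $\sqrt n/7$ copies.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{ssec:line} and~\ref{ssec:hard}. By the first part, the second is out of reach of the PPT relaxation, which succeeds for the set of all stabilizer states \cite{HH}. Section~\ref{ssec:certificates} turns to lower bounds for general testing problems.

\subsection{A separable line test}\label{ssec:line}

Let $n=2\ell$ and identify $\F_2^n$ with $\F_4^\ell$ by an $\F_2$-linear bijection. Let $\Tr:\F_4\to\F_2$ be the field trace. For each polynomial $p(x)=\sum_{i\le j}c_{ij}x_ix_j+\sum_ic_ix_i$ over $\F_4$, define
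\[
\ket{\psi_p}=d^{-1/2}\sum_{x\in\F_4^\ell}(-1)^{\Tr p(x)}\ket x ,
\]
and let $\Psi$ consist of the states $\psi_p=\ket{\psi_p}\!\bra{\psi_p}$. They are stabilizer states, because $\Tr p$ has degree at most two in the binary coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Call $\{a,a'\}\times\{b,b'\}$ a \emph{line rectangle} if $a,a',b,b'$ are the four points of an affine line in $\F_4^\ell$. Every pair $(a,b)$ with $a\ne b$ lies in exactly two line rectangles. For each line rectangle and all signs $s,s'\in\{\pm1\}$, take one half of the projector onto
\[
\frac{\ket a+s\ket{a'}}{\sqrt2}\otimes\frac{\ket b+s'\ket{b'}}{\sqrt2}.
\]
Together with the projectors onto the vectors $\ket a\otimes\ket a$, these operators sum to the identity. The test rejects exactly when it obtains a line rectangle with $s\ne s'$.

We have $\sum_{\lambda\in\F_4}\lambda^i=0$ for $i=0,1,2$, so $p$ sums to zero on every line. The signs of the four amplitudes of $\ket{\psi_p}$ on a line thus have product $+1$, and the test never rejects $\psi_p$. It rejects $I/d$ with probability $(1-1/d)/2$.
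\end{proof}

\subsection{The single-copy bound}\label{ssec:hard}

Let the coefficients of $p$ be uniformly random. For a unit vector $\varphi$, put $u_\varphi(p)=d\,|\!\braket{\varphi|\psi_p}\!|^2$. As for the moments of all stabilizer states \cite{GNW}, self-orthogonal subspaces control the moments of $u_\varphi$.

\begin{lemma}\label{lem:moments}
For every unit vector $\varphi$ and integer $k\ge1$, we have $\Ex_pu_\varphi(p)^k\le16^{k^2}$. For every function $w$ with $0\le w(p)\le K$, we have $\|\Ex_p\,w(p)(\psi_p-I/d)\|_1\le2K/\sqrt d$.
\end{lemma}
\begin{proof}
Expand $u_\varphi^k$ as a sum over tuples $(x^1,\dots,x^{2k})$ of points, viewed as the rows of a $2k\times\ell$ matrix. The term of a tuple has modulus $\prod_i|\varphi_{x^i}|$. Averaging over the $c_{ij}$ makes it vanish unless the columns span a self-orthogonal subspace of $\F_4^{2k}$ for the standard bilinear form.

Every self-orthogonal subspace lies in a self-dual one. Indeed, $v\cdot v=(\sum_iv_i)^2$, so it lies in the orthogonal complement of the all-ones vector. There the form is alternating with a one-dimensional radical, so its maximal isotropic subspaces have dimension $k$.

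Fix a self-dual subspace $C$ and a set of $k$ coordinates onto which it projects bijectively. Then $C^\perp=C$ projects bijectively onto the other $k$ coordinates. Among the tuples with all columns in $C$, the two corresponding halves thus determine each other. By Cauchy--Schwarz, these tuples contribute at most $\|\varphi\|_2^{2k}=1$. There are at most $4^{2k^2}$ choices of $C$, which proves the first claim.

The matrix in the second claim has zero diagonal. Its entry at $x\ne y$ is $\frac1d\Ex_p[w(p)\chi_{x,y}(p)]$, where $\chi_{x,y}(p)=(-1)^{\Tr(p(x)+p(y))}$ is a character of the additive group of polynomials. This character determines $s=x+y\ne0$ and all the values $x_ix_j+y_iy_j=x_is_j+s_ix_j+s_is_j$. It therefore determines $x$ up to adding an element of $\F_4s$, so it arises from at most four ordered pairs. By Parseval's identity the matrix has Hilbert--Schmidt norm at most $2K/d$, and hence trace norm at most $2K/\sqrt d$.
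\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
Consider an algorithm with $1\le T\le\sqrt n/7$ copies. We bound the distance between its transcript distributions $R_0$ on $I/d$ and $R_1$ on a random $\psi_p$. For this we may fix its randomness and refine its POVMs to rank one. If $\varphi_1,\dots,\varphi_T$ are the unit vectors observed, the likelihood ratio $R_1/R_0$ is $\Ex_p\prod_iu_{\varphi_i}(p)$. Set $b=2^{16T+4}$ and truncate:
\[
w_j(p)=\prod_{i\le j}u_{\varphi_i}(p)\,\mathbf 1[u_{\varphi_i}(p)\le b],\qquad Z_j=\Ex_pw_j(p).
\]
Then $w_j\le b^j$, $Z_0=1$ and $R_1/R_0\ge Z_T$. For $j<T$, with $u=u_{\varphi_{j+1}}$,
\[
Z_{j+1}-Z_j=\Ex_p\big[w_j\,(u-1)\big]-\Ex_p\big[w_j\,u\,\mathbf 1[u>b]\big].
\]
Average the modulus of the first term over the next outcome under $R_0$. The result is at most $\|\Ex_pw_j(p)(\psi_p-I/d)\|_1\le2b^T/\sqrt d$, by Lemma~\ref{lem:moments}. By the same lemma, the second term is at most
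\[
b^{T-1}\,b^{-(2T-1)}\,\Ex_pu^{2T}\le(16^{4T}/b)^T=16^{-T}.
\]
Since $b^T\le2^{20T^2}\le2^{20n/49}$, we conclude that
\[
\TV(R_0,R_1)\le\Ex_{R_0}|1-Z_T|\le2T\,2^{20n/49-n/2}+T\,16^{-T}\le\tfrac1{16}+o(1).
\]
A successful tester needs $\TV(R_0,R_1)\ge1/3$.
\end{proof}

\subsection{On lower bounds via likelihood ratios}\label{ssec:certificates}

Let $(\cP_0,\cP_1)$ be a testing problem, and for $i=0,1$ let $\Omega_i$ be a mixture of states $\rho^{\otimes t}$ with $\rho\in\cP_i$. A common way to prove a single-copy lower bound \cite{CCHL} is to show that $\braket{\varphi|\Omega_1|\varphi}\ge(1-\beta)\braket{\varphi|\Omega_0|\varphi}$ for all product vectors $\varphi$. For stabilizer states against the maximally mixed state, the left-hand side can vanish already at $t=6$ \cite{HH}. We therefore allow a more general error term.

\begin{definition}[Certificate]
A \emph{$(t,\beta)$-certificate} consists of mixtures $\Omega_0,\Omega_1$ as above and a Hermitian $Y$ with $\tr Y\le\beta$, such that all product vectors $\varphi=\varphi_1\otimes\dots\otimes\varphi_t$ satisfy
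\[
\braket{\varphi|Y|\varphi}\ge0,\qquad\braket{\varphi|\Omega_1|\varphi}\ge\braket{\varphi|\Omega_0|\varphi}-\braket{\varphi|Y|\varphi}.
\]
\end{definition}

The pointwise method is the case $Y=\beta\Omega_0$. Any certificate limits the advantage of single-copy algorithms with $t$ copies to $\beta$. Indeed, if $M$ and $I-M$ are separable, then $\tr[M(\Omega_0-\Omega_1)]\le\tr(MY)\le\tr Y$. The simulation theorem gives a converse.

\begin{corollary}[Completeness]\label{cor:certificate}
There is a universal constant $C$ such that the following holds for all $t\ge1$ and $0<\beta<1$. If no single-copy algorithm with at most $Cn^3t^5/\beta^4$ copies solves a testing problem on $n$ qubits, then the problem has a $(t,\beta)$-certificate.
\end{corollary}
\begin{proof}
Let $\mathcal M$ be the compact convex set of operators $M$ such that $M$ and $I-M$ are separable. Suppose that some $M\in\mathcal M$ had $\tr[M(\rho_0^{\otimes t}-\rho_1^{\otimes t})]\ge\beta/2$ for all $\rho_0\in\cP_0$ and $\rho_1\in\cP_1$. Then Theorem~\ref{thm:main} with $r=m=1$ and $\epsilon=\beta/5$ would give a tester, contrary to the assumption. By the minimax theorem there are thus mixtures $\Omega_0,\Omega_1$ with $\max_{M\in\mathcal M}\tr[M(\Omega_0-\Omega_1)]<\beta$.

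The dual of the separable cone consists of the Hermitian operators that are nonnegative on product vectors. The conic dual of this maximization minimizes $\tr Y$ subject to $Y$ and $Y-\Omega_0+\Omega_1$ lying in the dual cone. The point $Y=2I$ is strictly feasible, so there is no duality gap, and some feasible $Y$ has $\tr Y\le\beta$.
\end{proof}

\end{document}
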